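# Bounding the Local Average Treatment Effect with Heterogeneous Clusters under Unit-level Random Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** With clustered data, the canonical two-stage least squares (2SLS) recovers the local average treatment effect (LATE) if clusters are homogeneous. Its fixed-effects variant (2SFE) recovers a weighted LATE if each unit's instrumental variable (IV) is independent of the potential outcomes of its whole cluster. We ask what can be learned when neither condition holds and only the classical unit-level IV assumptions remain. The two estimators need not bracket the weighted LATE, and they can agree while both are wrong. Nevertheless, they determine a closed-form bound when combined with the variances of the cluster means. We characterize the sharp identified set and show that subtracting half the cluster mean from the IV minimizes the worst-case bias. If IVs are independent within clusters, valid confidence intervals shrink at best at the fourth-root rate, even when the clusters are in fact homogeneous. We give an interval that attains this limit, including the constant.

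## 1 Introduction

Zhao, Ding and Li (2026) compare two IV analyses of clustered data under the LATE framework. The *canonical 2SLS* pools all units, and *2SFE* adds cluster indicators. Both are consistent with homogeneous clusters, but in general only 2SFE keeps a causal interpretation with heterogeneous clusters. Those authors test for heterogeneity by comparing the two estimators, and recommend 2SFE upon rejection.

Their IV assumptions strengthen those of Angrist, Imbens and Rubin (1996) in one place: a unit's IV must also be independent of its peers' potential outcomes. This fails if one household's encouragement affects its neighbors, or if past outcomes influence later IVs. The canonical 2SLS does not need this stronger condition, and 2SFE does not need homogeneity. Each estimator thus guards against one failure. What do they reveal when both failures are possible? The answer has three parts.

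First, the overlap-weighted LATE is partially identified.

1. It lies in an explicit interval around the two probability limits (Theorem 1).
2. Its sharp identified set is given by a family of moment inequalities. Under mild conditions this set extends beyond the range of the two limits (Theorem 2).
3. The explicit interval is exactly sharp in an example at every cluster size, although the data in that example fit the homogeneous model perfectly (Proposition 2).

Second, the canonical 2SLS subtracts none of the cluster mean from the IV, and 2SFE subtracts all of it. Subtracting one half is asymptotically minimax among all estimators (Theorem 3).

Third, we give a confidence set that allows arbitrary dependence within clusters (Theorem 4). With independent IVs and $G$ clusters, the best precision at a homogeneous population is of order $G^{-1/4}$. We find the exact limit and attain it. The optimal interval measures heterogeneity by the overdispersion of the IV, and makes no use of the difference between the two estimators (Theorem 5).

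The closest result is that of Mikusheva, Sølvsten and Jing (2025). In linear models with cluster fixed effects, they show that unit-level exogeneity leaves no correctly centered linear internal-instrument estimator. We determine what information remains. The panel bounds reviewed by Bonhomme (2025) use sequential exogeneity, which still restricts the relation between one observation's regressor and another's error. Rosenberg (2026) bounds a coefficient by pooled and fixed-effects estimates under measurement error and sign restrictions. Ding and Li (2019) and Demetrescu et al. (2025) study bracketing by a different pair of estimators. We credit the tools we borrow where we use them.

**Notation.** Let $\Phi$ be the standard normal distribution function, let $\rightsquigarrow$ denote convergence in distribution, and write $v^{\otimes2}=vv^\top$ and $x_+=\max(x,0)$.

## 2 Three 2SLS specifications for clustered data

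### 2.1 Assumptions and estimand

There are $N$ units in clusters $\mathcal I_1,\ldots,\mathcal I_G$ of fixed sizes $n_g$, and $p_g=n_g/N$. Unit $i$ has a binary IV $Z_i$, binary potential treatments $D_i(0),D_i(1)$, and square-integrable potential outcomes $Y_i(0),Y_i(1)$. This notation imposes the exclusion restriction. Let $\mathcal Q_i$ collect these five variables. We observe $V_i=(Z_i,D_i,Y_i)^\top$, where $D_i=D_i(Z_i)$ and $Y_i=Y_i(D_i)$.

**Assumption 1 (Cluster sampling).** The collections $\{\mathcal Q_i:i\in\mathcal I_g\}$ are mutually independent.

**Assumption 2 (Classical IV assumptions).** For each $i$, $Z_i$ is independent of $\{D_i(0),D_i(1),Y_i(0),Y_i(1)\}$, and $D_i(1)\ge D_i(0)$.

**Assumption 3 (Heterogeneous clusters).** Within each cluster, the $\mathcal Q_i$ have a common marginal distribution.

Zhao, Ding and Li (2026) use two further conditions, which we drop. *Homogeneity* requires the same marginal distribution in all clusters. *Cluster-level assignment* requires a cluster's vector of IVs to be independent of all its potential treatments and outcomes.

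For example, let the IVs be randomized independently, and let a unit's potential treatments and outcomes depend on its peers' realized IVs. The independence in Assumption 2 then holds, cluster-level assignment fails, and $Y_i(1)-Y_i(0)$ is a direct effect.

Let $U_i\in\{\mathrm a,\mathrm c,\mathrm n\}$ indicate an always-taker, complier or never-taker. Let $e_g$, $\pi_{\mathrm c,g}$ and $\tau_{\mathrm c,g}$ be the IV probability, complier proportion and LATE in cluster $g$. Our estimand uses overlap weights (Li, Morgan and Zaslavsky, 2018):
$$
\tau_{\rm o}=\frac{\sum_g\omega_g\tau_{\mathrm c,g}}{\sum_g\omega_g},\qquad \omega_g=p_g\,e_g(1-e_g)\,\pi_{\mathrm c,g}.
$$
We assume $\sum_g\omega_g>0$, but allow individual clusters to have zero weight. Under homogeneity, $\tau_{\rm o}$ is the LATE. Under cluster-level assignment, it is the limit of 2SFE if the average IV correlation $\phi_g$ in Zhao, Ding and Li (2026, Theorem 2) is constant across clusters.

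### 2.2 The estimators

Let $\bar V_g$ be the cluster mean and $\hat m$ the grand mean, with expectations $m_g$ and $m$. The sample within, between and total covariance matrices are
$$
\hat W=\frac1N\sum_g\sum_{i\in\mathcal I_g}(V_i-\bar V_g)^{\otimes2},\qquad \hat B=\sum_gp_g(\bar V_g-\hat m)^{\otimes2},\qquad \hat T=\hat W+\hat B.
$$
Their population versions are $W=E\hat W$, $B=\sum_gp_gE(\bar V_g-m)^{\otimes2}$ and $T=W+B$. We index entries by $Z,D,Y$. For a candidate effect $t$, put $A_i=Y_i-tD_i$, and for any such matrix $K$ put
$$
K_{ZA}(t)=K_{ZY}-tK_{ZD},\qquad K_{AA}(t)=K_{YY}-2tK_{DY}+t^2K_{DD}.
$$

The canonical 2SLS and 2SFE estimators are $\hat\tau_{\rm 2sls}=\hat T_{ZY}/\hat T_{ZD}$ and $\hat\tau_{\rm 2sfe}=\hat W_{ZY}/\hat W_{ZD}$. Definition 1 adds a third.

**Definition 1 (Half-demeaned 2SLS).** Regress $Y_i$ on $(1,D_i)$ by 2SLS with instruments $(1,Z_i-\bar Z_g/2)$ for $i\in\mathcal I_g$. The coefficient on $D_i$ is
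$$
\hat\tau_{\rm half}=\frac{\hat T_{ZY}+\hat W_{ZY}}{\hat T_{ZD}+\hat W_{ZD}}.
$$

Removing the hats defines $\tau_{\rm 2sls}$, $\tau_{\rm 2sfe}$ and $\tau_{\rm half}$.

## 3 Theory of identification

### 3.1 A closed-form bound

Cluster means vary for two reasons:
$$
B=H+R,\qquad H=\sum_gp_g(m_g-m)^{\otimes2},\qquad R=\sum_gp_g\operatorname{cov}(\bar V_g).
$$
The heterogeneity $H$ biases the canonical 2SLS, and the random fluctuation $R$ biases 2SFE. Only their sum is identified. This suffices to bound the two biases jointly by an elementary argument.

**Theorem 1.** Under Assumptions 2–3, $t=\tau_{\rm o}$ satisfies $T_{ZA}(t)=H_{ZA}(t)$, $W_{ZA}(t)=-R_{ZA}(t)$, and
$$
|T_{ZA}(t)|+|W_{ZA}(t)|\le\{B_{ZZ}B_{AA}(t)\}^{1/2}.\tag{1}
$$
Suppose further that
$$
T_{ZD}+W_{ZD}>(B_{ZZ}B_{DD})^{1/2}.\tag{2}
$$
Then the solutions of (1) form a compact interval $\Theta_1$, which is also the solution set of
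$$
4T_{ZD}W_{ZD}\,(t-\tau_{\rm 2sls})(t-\tau_{\rm 2sfe})\le B_{ZZ}B_{AA}(t)-B_{ZA}(t)^2.\tag{3}
$$

With zero on its right-hand side, (3) would say that the two limits bracket $\tau_{\rm o}$. The actual right-hand side is nonnegative, and it vanishes only if the cluster means of $Z_i$ and $A_i$ lie on a line. The algebra resembles the ellipsoid bound of Chamberlain and Leamer (1976) for matrix-weighted averages.

Condition (2) is a relevance condition. For i.i.d. units in clusters of size $n$, it reads $\operatorname{corr}(Z_i,D_i)>1/(2n-1)$. The interval is a single point if $B_{ZZ}=0$, that is, if all clusters have the same fixed IV proportion.

### 3.2 The sharp identified set

For the rest of Section 3, all clusters have size $n\ge2$. Let $O=(V_1,\ldots,V_n)$ be the data from one cluster, with mean $\bar V$. Let $P$ be an exchangeable law for $O$ with finite second moments, and compute $T,W,B$ under $P$.

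**Definition 2.** A *decomposition* of $P$ is a real random variable $S$, jointly distributed with $O\sim P$, such that almost surely the law of $O$ given $S$ is generated by a cluster satisfying Assumptions 2–3. The *identified set* $\Theta(P)$ consists of the values
$$
\tau(S)=\frac{E\operatorname{cov}(Z_1,Y_1\mid S)}{E\operatorname{cov}(Z_1,D_1\mid S)}
$$
over all decompositions.

The variable $S$ is an unobserved cluster type, and $\tau(S)$ is the weighted LATE in a population of such types.

We say that $P$ has *slack* $\Lambda\ge1$ if $0<P(Z_1=1)<1$ and, for $d=0,1$ and all Borel sets $J$,
$$
P(D_1=d,Y_1\in J\mid Z_1=d)\ge\Lambda\,P(D_1=d,Y_1\in J\mid Z_1=1-d).\tag{4}
$$
With $\Lambda=1$, these are the IV inequalities of Balke and Pearl (1997) and Kitagawa (2015). Slack $\Lambda>1$ means that the complier share is bounded away from zero across outcome values.

Theorem 2 needs three more objects. First, let $\mathcal H$ be the set of bounded continuous functions $h(x,d,y)$ on $[0,1]\times\{0,1\}\times\mathbb R$ with $h(x,1,y)\ge h(x,0,y')$ for all $x,y,y'$, and define
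$$
M(O;t,s,h)=\max_{x\in[0,1]}\frac1n\sum_{j=1}^n(Z_j-x)\{s(Y_j-tD_j)+h(x,D_j,Y_j)\}.
$$
Second, let $\nu$ be the largest number in $(0,1]$ with $E|\zeta|\ge\nu\operatorname{sd}(\zeta)$ for every affine function $\zeta$ of $\bar V$. It exists because all norms on a finite-dimensional space are equivalent. Third, let
$$
\Theta_\eta=\left\{t:|2T_{ZA}(t)-\eta B_{ZA}(t)|\le\eta\{B_{ZZ}B_{AA}(t)\}^{1/2}\right\}.
$$
These sets grow from $\{\tau_{\rm 2sls}\}$ at $\eta=0$ to the interval of Theorem 1 at $\eta=1$.

**Theorem 2.** Assume (2).

(i) The set $\Theta(P)$ is a compact interval, possibly empty. It contains $t$ if and only if
$$
E\,M(O;t,s,h)\ge0\quad\text{for all }s\in\mathbb R,\ h\in\mathcal H.\tag{5}
$$

(ii) If $P$ has slack $\Lambda$, then
$$
\Theta_\eta\subseteq\Theta(P)\subseteq\Theta_1\quad\text{with}\quad\eta=\nu^2\left(\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\right)^2 .
$$

Choosing $S$ is an information design problem. With perfect compliance, each endpoint solves the disclosure problem of Rayo and Segal (2010), and the duality behind (5) parallels that of Kolotilin, Corrao and Wolitzky (2023). The dependence of $h$ on $(d,y)$ enforces the IV inequalities within every type.

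Part (ii) shows that bracketing fails in general. Suppose that $\Lambda>1$ and that $(\bar Z,\bar Y-\tau_{\rm 2sls}\bar D)$ has a nonsingular covariance matrix. Then $\tau_{\rm 2sls}$ satisfies the inequality defining $\Theta_\eta$ strictly, so $\Theta(P)$ extends to both sides of it.

Part (ii) also qualifies the test for heterogeneity. Under (4), a constant $S$ is a decomposition. However far apart the two estimators are, the data then fit homogeneous clusters in which the canonical 2SLS is correct. The choice of 2SFE after a rejection rests on cluster-level assignment.

Definition 2 treats types as random, whereas Section 2 treats cluster distributions as fixed. Proposition 1 shows that $\Theta(P)$ is the right object in the fixed setting too. Throughout, $z>0$ is a critical value and $\Phi(z)$ the nominal coverage.

**Proposition 1.** Assume (2) and $|Y_1|\le1$ under $P$. Consider confidence sets $C$ with $\liminf\Pr(\tau_{\rm o}\in C)\ge\Phi(z)$ along every sequence of populations satisfying Assumptions 1–3, $|Y_i|\le1$ and $\liminf\sum_g\omega_g>0$.

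(i) Every such $C$ has $\liminf P^G(C\cap J\ne\emptyset)\ge\Phi(z)$ for each open interval $J$ that meets $\Theta(P)$.

(ii) Some such $C$ has $P^G(t\in C)\to0$ for each $t\notin\Theta(P)$.

### 3.3 Attainability and minimax estimation

The following *coin design* shows that (1) cannot be improved. Toss $2n-1$ fair coins $Z_1,\ldots,Z_n,Z_1',\ldots,Z_{n-1}'$. The first $n$ are the IVs. The others determine a cluster effect $\alpha=\gamma\sum_k(Z'_k-1/2)$, with $\gamma>0$ and variance $\sigma_\alpha^2=\gamma^2(n-1)/4$.

Independently, draw i.i.d. compliance types with probabilities $(\pi_{\rm a},\pi_{\rm c},\pi_{\rm n})$. Independently again, draw i.i.d. errors $\varepsilon_j$ with mean zero and variance $\sigma_\varepsilon^2$. Set $Y_j(0)=Y_j(1)=\alpha+\varepsilon_j$, and let $\sigma_D^2=\operatorname{var}(D_j)$.

This design satisfies homogeneity, cluster-level assignment and the linear IV model of Zhao, Ding and Li (2026). Its LATE is zero, and so are $\tau_{\rm 2sls}$ and $\tau_{\rm 2sfe}$.

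**Proposition 2.** In the coin design, let $(2n-1)\pi_{\rm c}>2\sigma_D$. Assume either

(a) $\pi_{\rm c}=1$ and $\varepsilon_j=0$; or

(b) the log density of $\varepsilon_j$ is $\ell$-Lipschitz, with $\max(\pi_{\rm a},\pi_{\rm n})\{\exp(\gamma\ell)-1\}\le\pi_{\rm c}$.

Define
$$
b_0=\frac{\sigma_\alpha}{\pi_{\rm c}\sqrt{n-1}},\qquad b_1=\left\{\frac{4(n\sigma_\alpha^2+\sigma_\varepsilon^2)}{(2n-1)^2\pi_{\rm c}^2-4\sigma_D^2}\right\}^{1/2}.
$$
There is a decomposition in which every type with positive weight has LATE $b_0$, and another in which every such type has LATE $-b_0$. Moreover,
$$
[-b_0,b_0]\subseteq\Theta(P)\subseteq\Theta_1=[-b_1,b_1].
$$

In case (a), $b_0=b_1$, so the closed-form interval is exactly sharp for every $n$. In case (b), $b_1/b_0=1+O(1/n)$ with $\sigma_\alpha$, the error law and the compliance probabilities held fixed. All types share one LATE, so the ambiguity is not caused by our choice of weights. Its order $n^{-1/2}$ exceeds the order $n^{-1}$ of the dynamic panel bias of Nickell (1981).

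By Theorem 1,
$$
|\tau_{\rm half}-\tau_{\rm o}|\le\Delta,\qquad\text{where}\quad\Delta=\frac{\{B_{ZZ}B_{AA}(\tau_{\rm o})\}^{1/2}}{T_{ZD}+W_{ZD}}.\tag{6}
$$
Theorem 3 shows that no estimator has a better guarantee.

**Theorem 3.** Fix $0<a\le1/4$ and $0<\Delta_0\le1/(n-1)$. Let $\mathcal M_G$ contain the populations of $G$ clusters of size $n$ that satisfy Assumptions 1–3, $|Y_i|\le1$, $T_{ZD}+W_{ZD}\ge a$ and $\Delta\le\Delta_0$.

(i) If $c>\Delta_0$, then $\sup_{\mathcal M_G}\Pr(|\hat\tau_{\rm half}-\tau_{\rm o}|>c)\to0$.

(ii) If $0<c<\Delta_0$, then every estimator $\hat\tau$ has $\liminf_G\sup_{\mathcal M_G}\Pr(|\hat\tau-\tau_{\rm o}|>c)\ge1/2$.

For comparison, take $D_i=Z_i$ and let $\kappa=W_{ZZ}/T_{ZZ}$. Inequality (1) bounds the bias of the canonical 2SLS by $(1+\kappa)\Delta$, with equality if $Y_i=\bar Z_g=e_g$. It bounds the bias of 2SFE by $(1+1/\kappa)\Delta$, with equality if the IVs are i.i.d. and $Y_i$ is the mean of the peers' IVs. When most IV variation is within clusters, half-demeaning roughly halves both worst cases.

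## 4 Theory of inference

We allow the population to change with $N$, subject to Assumption 4.

**Assumption 4.** As $N\to\infty$: (i) $\max_gn_g^2/N\to0$ and $\sum_gn_g^2/N=O(1)$; (ii) $\max_iEY_i^8=O(1)$; (iii) $\sum_g\omega_g$, $B_{ZZ}$ and $B_{AA}(\tau_{\rm o})$ are bounded away from zero.

### 4.1 Arbitrary dependence within clusters

For a candidate $t$ and a sign $s=\pm1$, let $\hat\lambda=\{\hat B_{AA}(t)/\hat B_{ZZ}\}^{1/2}$, $\hat m_A=\hat m_Y-t\hat m_D$, and
$$
\hat\psi_{g,s}(t)=2s\sum_{i\in\mathcal I_g}(Z_i-\bar Z_g)A_i-\frac{n_g}{2\hat\lambda}\left\{\hat\lambda(\bar Z_g-\hat m_Z)-s(\bar A_g-\hat m_A)\right\}^2.
$$
Define
$$
\hat C=\Big\{t:\ \sum_g\hat\psi_{g,s}(t)\le z\Big(\sum_g\hat\psi_{g,s}(t)^2\Big)^{1/2}\ \text{for }s=\pm1\Big\}.
$$
Let $\psi_{g,s}$ be $\hat\psi_{g,s}(\tau_{\rm o})$ with $(B,m)$ in place of $(\hat B,\hat m)$.

**Theorem 4.** Suppose that Assumptions 1–4 hold and $\liminf N^{-1}\sum_gE\psi_{g,s}^2>0$ for both signs. Then $\liminf\Pr(\tau_{\rm o}\in\hat C)\ge\Phi(z)$. If a fixed $t$ violates (1) by a margin bounded away from zero and $\liminf B_{AA}(t)>0$, then $\Pr(t\in\hat C)\to0$.

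As in Imbens and Manski (2004), a one-sided critical value suffices because at most one constraint can bind.

### 4.2 Independent IVs

**Assumption 5.** The clusters have a fixed common size $n\ge2$, and the IVs within each cluster are mutually independent.

This covers encouragement designs with unknown cluster-specific probabilities and spillovers from peers' IVs. It identifies $H_{ZZ}$, the variance of the $e_g$. Let
$$
\hat\zeta_g=\binom n2^{-1}\sum_{i<i'\in\mathcal I_g}(Z_i-\hat m_Z)(Z_{i'}-\hat m_Z),\qquad
\hat r=\left\{\frac{\sum_g\hat\zeta_g+z(\sum_g\hat\zeta_g^2)^{1/2}}G\right\}_+^{1/2}+\frac{\log G}{\sqrt G}.
$$
Thus $\hat r$ is an upper confidence bound for the standard deviation of the $e_g$. Define
$$
\hat C_{\rm ind}=\{t:|\hat T_{ZA}(t)|\le\hat r\,\hat B_{AA}(t)^{1/2}\}.
$$
Call a confidence set $C$ *valid* if $\liminf\Pr(\tau_{\rm o}\in C)\ge\Phi(z)$ along every sequence satisfying Assumptions 1–5.

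**Theorem 5.** (i) The set $\hat C_{\rm ind}$ is valid.

(ii) Let $P$ be generated by a cluster of exchangeable units satisfying Assumptions 2 and 5 and cluster-level assignment, with a constant effect $\tau_{\rm c}$ on compliers. Suppose that $P$ has slack $\Lambda>1$, $EY_1^8<\infty$ and $B_{AA}(\tau_{\rm c})>0$. Put
$$
\beta=\binom n2^{1/2}\frac{\sigma_Z^2\pi_{\rm c}^2}{B_{AA}(\tau_{\rm c})},\qquad\sigma_Z^2=\operatorname{var}(Z_1).
$$
Then, for every valid $C$ and every $u>0$,
$$
\liminf_{G\to\infty}P^G\left(\sup C\ge\tau_{\rm c}+uG^{-1/4}\right)\ge\Phi(z-\beta u^2).\tag{7}
$$
The same bound holds for the event $\inf C\le\tau_{\rm c}-uG^{-1/4}$.

(iii) For $C=\hat C_{\rm ind}$, both probabilities converge to $\Phi(z-\beta u^2)$, for every such $P$ and $u$.

At these laws, all three estimators converge at rate $G^{-1/2}$. The analyst, however, cannot exclude variation of order $G^{-1/4}$ in the $e_g$. Spillovers can conceal the resulting confounding from any comparison of outcomes, so the only usable evidence is the overdispersion of the IVs.

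The statistic $\sum_g\hat\zeta_g$ and its $G^{-1/4}$ detection scale come from the theory of $C(\alpha)$ tests for heterogeneity (Neyman and Scott, 1966; Gu, 2016). Theorem 5 shows that they determine the optimal interval for the LATE, with no parametric model for the outcomes.

## 5 Numerical illustration

Table 1 evaluates Proposition 2 at parameters taken from the first simulation of Zhao, Ding and Li (2026): $G=200$, $n=10$, $(\pi_{\rm a},\pi_{\rm c},\pi_{\rm n})=(0.3,0.5,0.2)$ and $\sigma_\varepsilon^2=4$. We use Laplace errors, for which condition (b) holds in every column. The entries are computed from formulas, without simulation.

**Table 1.** Half-lengths in the coin design.

| $\sigma_\alpha^2/\sigma_\varepsilon^2$ | 0.5 | 0.125 | 0.02 |
|---|---|---|---|
| Attainable shift in the LATE, $b_0$ | 0.94 | 0.47 | 0.19 |
| Closed-form bound, $b_1$ | 1.04 | 0.64 | 0.46 |
| 95% Wald interval from 2SFE | 0.37 | 0.37 | 0.37 |

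By their Theorem 1, the asymptotic standard error of 2SFE here is $2\sigma_\varepsilon/\{\pi_{\rm c}\sqrt{(n-1)G}\}$. The undetectable shift $b_0$ therefore equals $\sqrt G\,\sigma_\alpha/(2\sigma_\varepsilon)$ standard errors, which is five in the first column. Larger clusters do not reduce this ratio.

## 6 Discussion

Homogeneity and cluster-level assignment are two separate routes to a causal interpretation. Without either, the data still bound the weighted LATE. Table 2 collects the cases.

**Table 2.** What can be learned under Assumptions 1–3.

| | Cluster-level assignment | Unit-level assignment only |
|---|---|---|
| Homogeneous clusters | Both estimators are consistent | The canonical 2SLS is consistent |
| Heterogeneous clusters | 2SFE recovers a weighted LATE | $\tau_{\rm o}$ is bounded, and half-demeaning is minimax |

The proof of (1) does not use binary variables. It also applies to a linear regression on one regressor and cluster indicators, when each error has mean zero and is uncorrelated only with its own regressor. Our sharpness and optimality results assume equal cluster sizes, and we have not treated covariates.

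## References

Angrist, J. D., Imbens, G. W. and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. *J. Amer. Statist. Assoc.* 91.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *J. Amer. Statist. Assoc.* 92.

Bonhomme, S. (2025). Back to feedback: dynamics and heterogeneity in panel data. arXiv:2512.17576.

Chamberlain, G. and Leamer, E. E. (1976). Matrix weighted averages and posterior bounds. *J. R. Stat. Soc. B* 38.

Demetrescu, M., Frondel, M., Tomberg, L. and Vance, C. (2025). Fixed effects, lagged dependent variables, and bracketing: cautionary remarks. *Political Analysis* 33.

Ding, P. and Li, F. (2019). A bracketing relationship between difference-in-differences and lagged-dependent-variable adjustment. *Political Analysis* 27.

Gu, J. (2016). Neyman's $C(\alpha)$ test for unobserved heterogeneity. *Econometric Theory* 32.

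Imbens, G. W. and Manski, C. F. (2004). Confidence intervals for partially identified parameters. *Econometrica* 72.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83.

Kolotilin, A., Corrao, R. and Wolitzky, A. (2023). Persuasion and matching: optimal productive transport. arXiv:2311.02889.

Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *J. Amer. Statist. Assoc.* 113.

Mikusheva, A., Sølvsten, M. and Jing, B. (2025). Estimation and exclusion restrictions in clustered linear models. arXiv:2508.12860.

Neyman, J. and Scott, E. L. (1966). On the use of $C(\alpha)$ optimal tests of composite hypotheses. *Bull. Int. Statist. Inst.* 41.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica* 49.

Rayo, L. and Segal, I. (2010). Optimal information disclosure. *J. Polit. Econ.* 118.

Rosenberg, A. S. (2026). Reliable panel regression: a default workflow for slow-moving, mismeasured variables. arXiv:2606.14009.

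Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

Zhao, A., Ding, P. and Li, F. (2026). Two-stage least squares with clustered data under the local average treatment effect framework. arXiv:2601.13507.

# Supplementary Material

## S1 Lemmas

**Lemma S1.** (i) Consider a unit satisfying Assumption 2 with IV probability $e$. Whenever the expectations exist,
$$
\operatorname{cov}\{Z,\varphi(D,Y)\}=e(1-e)\,E\left[1_{\{U=\mathrm c\}}\{\varphi(1,Y(1))-\varphi(0,Y(0))\}\right].
$$

(ii) An exchangeable law $Q$ of $O$ is generated by a cluster satisfying Assumptions 2–3 if it has slack 1, or if $Z_1$ is constant.

(iii) Let $P$ have slack $\Lambda$, and let $1-\delta\le dQ/dP\le1+\delta$ with $0\le\delta<1$ and $\{(1+\delta)/(1-\delta)\}^2\le\Lambda$. Then $Q$ has slack 1.

*Proof.* (i) The covariance is $e(1-e)$ times the difference of the means given $Z=1$ and $Z=0$. By independence and monotonicity, only compliers contribute to that difference.

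(ii) We first construct the law of one $\mathcal Q_j$, following Kitagawa (2015). Let $Q_{dz}=Q(D_1=d,Y_1\in\cdot\mid Z_1=z)$. Give always-takers the outcome measure $Q_{10}$ and never-takers $Q_{01}$, with equal potential outcomes. Give compliers the measure $Q_{11}-Q_{10}$ for $Y(1)$ and $Q_{00}-Q_{01}$ for $Y(0)$, coupled arbitrarily. These two measures are nonnegative by (4) and have equal mass. Drawing $Z$ independently reproduces the law of $V_1$. If $Z_1$ is constant, set all potential values equal to the observed ones instead.

Now draw $O\sim Q$. Independently for each $j$, draw $\mathcal Q_j$ from the constructed law conditional on $V_j$. Each $\mathcal Q_j$ then has the constructed law, which is all that Assumptions 2–3 require.

(iii) Each conditional probability in (4) changes by a factor between $(1-\delta)/(1+\delta)$ and its reciprocal. ∎

**Lemma S2.** Let Assumptions 1 and 4(i)–(ii) hold.

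(i) The errors $\hat m-m$, $\hat W-W$ and $\hat B-B$ are $O_P(N^{-1/2})$.

(ii) Let $\xi_g$ be independent, with $E\xi_g^4=O(n_g^4)$ uniformly and $\liminf N^{-1}\sum_gE\xi_g^2>0$. Suppose that
$$
X=N^{-1/2}\sum_g(\xi_g-E\xi_g)+o_P(1),\qquad\hat\sigma^2=N^{-1}\sum_g\xi_g^2+o_P(1).
$$
Then $\limsup\Pr(X>z\hat\sigma)\le1-\Phi(z)$.

*Proof.* (i) Write $\hat B=\sum_gp_g(\bar V_g-m)^{\otimes2}-(\hat m-m)^{\otimes2}$. The first term, $\hat m$ and $\hat W$ are unbiased for $B$, $m$ and $W$. Their entries have variance $O(N^{-2}\sum_gn_g^2)=O(N^{-1})$.

(ii) Pass to a subsequence along which $N^{-1}\sum_g\operatorname{var}(\xi_g)\to\sigma^2$ and $N^{-1}\sum_gE\xi_g^2\to\bar\sigma^2$. Then $\bar\sigma\ge\sigma$ and $\bar\sigma>0$. Assumption 4(i) gives $N^{-2}\sum_gE\xi_g^4\to0$. Lyapunov's theorem and Chebyshev's inequality yield $X\rightsquigarrow\mathcal N(0,\sigma^2)$, possibly degenerate, and $\hat\sigma\to\bar\sigma$ in probability. ∎

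## S2 Proofs of the results in Section 3

**Proof of Theorem 1.** By Assumption 3, $N^{-1}\sum_i\operatorname{cov}(V_i)=T-H=W+R$. Lemma S1(i) gives
$$
(T-H)_{ZA}(t)=\sum_g\omega_g(\tau_{\mathrm c,g}-t),
$$
which vanishes at $\tau_{\rm o}$. This proves the two identities. Since $H$ and $R$ are positive semidefinite, two applications of the Cauchy–Schwarz inequality give
$$
|H_{ZA}|+|R_{ZA}|\le(H_{ZZ}H_{AA})^{1/2}+(R_{ZZ}R_{AA})^{1/2}\le(B_{ZZ}B_{AA})^{1/2}.\tag{S1}
$$
This proves (1).

We have $|x|+|y|=\max(|x+y|,|x-y|)$, and $|T_{ZA}-W_{ZA}|=|B_{ZA}|\le(B_{ZZ}B_{AA})^{1/2}$ for every $t$. Hence (1) is equivalent to
$$
|T_{ZA}(t)+W_{ZA}(t)|\le\{B_{ZZ}B_{AA}(t)\}^{1/2}.\tag{S2}
$$
Squaring gives a quadratic inequality whose leading coefficient is positive by (2). Also $|T_{ZD}-W_{ZD}|\le(B_{ZZ}B_{DD})^{1/2}$, so (2) implies $T_{ZD},W_{ZD}>0$. Subtracting $B_{ZA}^2$ from both sides of the squared inequality gives (3). ∎

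**Proof of Theorem 2(i).** For a decomposition $S$, put $H=\operatorname{cov}\{E(\bar V\mid S)\}$ and $R=E\operatorname{cov}(\bar V\mid S)$. Then $B=H+R$ and $E\operatorname{cov}(V_1\mid S)=T-H$. Inequality (S1) with $D$ in place of $A$, together with (2), gives
$$
2(T-H)_{ZD}=T_{ZD}+W_{ZD}+(R-H)_{ZD}>0.
$$
Thus $\tau(S)$ is well defined, and it equals $t$ if and only if $T_{ZA}(t)=H_{ZA}(t)$. The proof of Theorem 1 now gives $\Theta(P)\subseteq\Theta_1$.

*Necessity of (5).* Let $\tau(S)=t$. Bound the maximum in $M$ from below by its value at $e_S=E(Z_1\mid S)$:
$$
EM\ge s\,E\operatorname{cov}(Z_1,A_1\mid S)+E\operatorname{cov}\{Z_1,h(e_S,D_1,Y_1)\mid S\}.
$$
The first term is zero. The second is nonnegative by Lemma S1(i).

*Sufficiency of (5).* Let $\Gamma$ be the set of joint laws of $(O,S)$ with $O\sim P$ and $S\in[0,1]$. It is convex, tight and weakly closed, hence weakly compact. For $\Pi\in\Gamma$, define
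$$
F(\Pi;s,h)=E_\Pi\left[\frac1n\sum_j(Z_j-S)\{sA_j+h(S,D_j,Y_j)\}\right].
$$
The integrand is continuous and is dominated by a $P$-integrable function of $O$. So $F$ is affine and weakly continuous in $\Pi$. It is also linear and continuous in $(s,h)$ on the convex set $\mathbb R\times\mathcal H$, with the supremum norm on $\mathcal H$.

Sion's (1958) theorem permits exchanging the maximum and infimum of a separately continuous, bi-affine function on convex sets when the maximization is over a compact set. Taking $S$ to be the smallest maximizer in $M$ shows that $\max_\Pi F=EM$. Hence (5) yields a single $\Pi$ with $F(\Pi;s,h)\ge0$ for all $(s,h)$. Averaging $\Pi$ over permutations of the units preserves $P$ and $F$, so we may take $O$ exchangeable given $S$.

We now make three choices of $(s,h)$.

- Taking $s=0$ and $h=\pm\varphi(x)$ for continuous $\varphi$ gives $E(Z_1\mid S)=S$.
- Taking $s=\pm1$ and $h=0$ then gives $E\operatorname{cov}(Z_1,A_1\mid S)=0$.
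- Take $s=0$ and $h=d\,\varphi(x,y)$ or $h=(d-1)\varphi(x,y)$, with $\varphi\ge0$ bounded and continuous. This shows that both signed measures
$$E[(Z_1-S)D_1\,1_{\{(S,Y_1)\in\cdot\}}],\qquad E[(Z_1-S)(D_1-1)\,1_{\{(S,Y_1)\in\cdot\}}]$$
are nonnegative.

Disintegrate the last two measures with respect to $S$. For almost every $S\in(0,1)$, the result is (4) with $\Lambda=1$, conditional on $S$. For $S\in\{0,1\}$, $Z_1$ is constant. By Lemma S1(ii), $S$ is a decomposition, and $\tau(S)=t$.

Finally, $EM$ is continuous in $t$, so $\Theta(P)$ is closed, and it is bounded because it lies in $\Theta_1$. Mixing two decompositions on disjoint sets of labels moves $\tau(S)$ continuously between their values. So $\Theta(P)$ is an interval. ∎

**Proof of Theorem 2(ii).** Only the first inclusion remains. Fix $t\in\Theta_\eta$. For affine functions $\xi$ of $\bar V$ with variance at most one, put
$$
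\chi(\xi)=\operatorname{cov}(\xi,\bar Z)\operatorname{cov}(\xi,\bar A).
$$
We claim that $\chi$ takes both values $\{B_{ZA}\pm(B_{ZZ}B_{AA})^{1/2}\}/2$. If such a value is zero, take $\xi=0$. Otherwise, standardize $\bar Z/B_{ZZ}^{1/2}\pm\bar A/B_{AA}^{1/2}$ to unit variance. The admissible $\xi$ form a convex set, so $\chi$ also takes every intermediate value. By the definition of $\Theta_\eta$, some $\xi$ therefore has $\eta\chi(\xi)=T_{ZA}(t)$.

On the affine functions of $\bar V$, the functional $\zeta\mapsto\nu\operatorname{cov}(\xi,\zeta)$ has norm at most one with respect to the $L^1$ norm. By the Hahn–Banach theorem, there is $f=f(\bar V)$ with $|f|\le1$ and $E(f\zeta)=\nu\operatorname{cov}(\xi,\zeta)$ for all such $\zeta$. In particular, $Ef=0$.

Put $\delta=(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$. Let $S=\pm1$ with equal probabilities, and let $O$ given $S$ have density $1+S\delta f$ with respect to $P$. Both conditional laws are exchangeable, so Lemma S1(ii)–(iii) shows that $S$ is a decomposition. It has $H_{ZA}(t)=\delta^2\nu^2\chi(\xi)=T_{ZA}(t)$. Hence $\tau(S)=t$. ∎

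**Proof of Proposition 1.** (i) Take a decomposition with $\tau(S)\in J$. Draw i.i.d. types $S_1,S_2,\ldots$, and generate cluster $g$ from the law given $S_g$. For almost every sequence of types, the resulting populations satisfy the stated conditions and $\tau_{\rm o}\to\tau(S)$. So the conditional probability that $C$ meets $J$ has limit inferior at least $\Phi(z)$. Unconditionally the data have law $P^G$, and Fatou's lemma gives the claim.

(ii) Choose a sequence $(s_k,h_k)_{k\ge1}$ dense in $\mathbb R\times\mathcal H$, using the supremum norm over $|y|\le1$. Then $|M(O;t,s_k,h_k)|\le c_k(t)$, where $c_k(t)=|s_k|(1+|t|)+\|h_k\|_\infty$. Let $C$ contain those $t$ for which, for every $k$,
$$
\frac1G\sum_gM(O_g;t,s_k,h_k)\ge-c_k(t)\left[\frac2G\log\frac{2^k}{1-\Phi(z)}\right]^{1/2}.
$$
At $t=\tau_{\rm o}$, the left side has nonnegative mean, by the necessity argument with $x=e_g$. Hoeffding's inequality bounds the $k$th failure probability by $2^{-k}\{1-\Phi(z)\}$. So coverage is at least $\Phi(z)$.

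If $t\notin\Theta(P)$, then Theorem 2(i) and density give a $k$ for which the mean under $P$ is negative. The law of large numbers then excludes $t$. ∎

**Proof of Proposition 2.** Let $S$ be the mean of all $2n-1$ coins. Given $S$, the coins are exchangeable with a fixed sum. Hence $E(Z_1\mid S)=S$ and $\operatorname{cov}(Z_1,Z_k'\mid S)=-S(1-S)/(2n-2)$. It follows that
$$
\operatorname{cov}(Z_1,Y_1\mid S)=-\frac\gamma2S(1-S),\qquad\operatorname{cov}(Z_1,D_1\mid S)=\pi_{\rm c}S(1-S).
$$
For $0<S<1$, their ratio is $-\gamma/(2\pi_{\rm c})=-b_0$.

We next check that $S$ is a decomposition. The conditional laws are exchangeable, so it suffices to verify slack 1 for $0<S<1$. This is immediate in case (a).

In case (b), let $f_0$ and $f_1$ be the densities of $Y_1$ given $S$ and $Z_1=0$ or $1$. The other $2n-2$ coins are placed uniformly, and they contain one more head when $Z_1=0$. Couple the two configurations by turning a uniformly chosen tail into a head. This changes $\alpha$ by at most $\gamma$, so
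$$
\exp(-\gamma\ell)\le f_1/f_0\le\exp(\gamma\ell).
$$
The type $U_1$ is independent of $(Z_1,Y_1,S)$. Thus (4) with $\Lambda=1$ reads $(\pi_{\rm a}+\pi_{\rm c})f_1\ge\pi_{\rm a}f_0$ and $(\pi_{\rm n}+\pi_{\rm c})f_0\ge\pi_{\rm n}f_1$. Both follow from (b).

Replacing each $Z'_k$ by $1-Z'_k$ in the definition of $S$ gives the LATE $+b_0$. Theorem 2(i) then gives $[-b_0,b_0]\subseteq\Theta(P)$.

Finally, $T_{ZY}=W_{ZY}=0$, and
$$
T_{ZD}+W_{ZD}=\frac{(2n-1)\pi_{\rm c}}{4n},\qquad B_{ZZ}=\frac1{4n},\qquad B_{AA}(t)=\sigma_\alpha^2+\frac{\sigma_\varepsilon^2+t^2\sigma_D^2}n.
$$
So (2) is the condition $(2n-1)\pi_{\rm c}>2\sigma_D$, and (S2) is $|t|\le b_1$. ∎

**Proof of Theorem 3.** Lemma S2(i) gives $\hat\tau_{\rm half}-\tau_{\rm half}=o_P(1)$ along every sequence in $\mathcal M_G$. Together with (6), this proves (i).

For (ii), take case (a) of the coin design with $c<\gamma/2<\Delta_0$. Then $|Y_j|\le1$ and $T_{ZD}+W_{ZD}\ge3/8>a$. Generate $G$ clusters with i.i.d. types from either decomposition in Proposition 2. In both cases the data have law $P^G$.

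By the law of large numbers, $\tau_{\rm o}\to\pm\gamma/2$. Since (S2) holds with equality at these values, also $\Delta\to\gamma/2$. With probability tending to one, the population therefore lies in $\mathcal M_G$, with $\tau_{\rm o}>c$ in the first case and $\tau_{\rm o}<-c$ in the second.

An error of at most $c$ requires $\hat\tau>0$ in the first case and $\hat\tau<0$ in the second. One of these events has $P^G$-probability at most $1/2$. The supremum over $\mathcal M_G$ is at least the corresponding average error probability, minus $o(1)$. ∎

## S3 Proofs of the results in Section 4

**Proof of Theorem 4.** Assumption 4 makes $\tau_{\rm o}$ bounded. Set $t=\tau_{\rm o}$, fix $s$, and for $\theta=(\lambda,c)$ with $\lambda>0$ define
$$
\psi_g(\theta)=2s\sum_{i\in\mathcal I_g}(Z_i-\bar Z_g)A_i-\frac{n_g}{2\lambda}(\lambda\bar Z_g-s\bar A_g-c)^2.
$$
Maximizing $N^{-1}\sum_g\psi_g(\theta)$ over $c$ gives
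$$
s(\hat T_{ZA}+\hat W_{ZA})-\tfrac12(\lambda\hat B_{ZZ}+\hat B_{AA}/\lambda).
$$
So the overall maximizer is $\hat\theta=(\hat\lambda,\hat\lambda\hat m_Z-s\hat m_A)$, and $\psi_g(\hat\theta)=\hat\psi_{g,s}$. The maximum is
$$
\hat L_s=s(\hat T_{ZA}+\hat W_{ZA})-(\hat B_{ZZ}\hat B_{AA})^{1/2}.
$$
Let $\theta_0$ and $L_s$ be the population versions. Then $\psi_g(\theta_0)=\psi_{g,s}$ and $L_s=N^{-1}\sum_gE\psi_{g,s}$. By (S2), $L_s\le0$.

The first coordinate of $\theta_0$ stays in a compact subset of $(0,\infty)$, so Lemma S2(i) gives $\hat\theta-\theta_0=O_P(N^{-1/2})$. Near $\theta_0$, the first two derivatives of $\psi_g$ are bounded by a constant times $n_g(1+\bar A_g^2)$. Expanding around $\hat\theta$, where the gradient of the sum vanishes, gives
$$
\hat L_s=N^{-1}\sum_g\psi_{g,s}+O_P(N^{-1}).
$$
The first-derivative bound gives $N^{-1}\sum_g(\hat\psi_{g,s}-\psi_{g,s})^2=o_P(1)$. Also $E\psi_{g,s}^4=O(n_g^4)$. Lemma S2(ii), with $X=\sqrt N(\hat L_s-L_s)$, bounds the limiting rejection probability for each sign by $1-\Phi(z)$.

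Since $L_1+L_{-1}=-2(B_{ZZ}B_{AA})^{1/2}$, the smaller $L_s$ is negative and bounded away from zero. The rejection probability for that sign tends to zero, which proves coverage.

For a violating $t$, the larger $L_s$ is positive and bounded away from zero. The corresponding sum $\sum_g\hat\psi_{g,s}$ is then of order $N$, whereas its threshold is $O_P(\sqrt N)$. ∎

**Proof of Theorem 5(i).** Let $\zeta_g$ be $\hat\zeta_g$ with $m_Z$ in place of $\hat m_Z$. Independence gives $E\zeta_g=(e_g-m_Z)^2$, whose average is $H_{ZZ}$. Direct expansion gives
$$
G^{-1}\sum_g\hat\zeta_g=G^{-1}\sum_g\zeta_g-(\hat m_Z-m_Z)^2,\qquad\max_g|\hat\zeta_g-\zeta_g|=O_P(G^{-1/2}).\tag{S3}
$$
One of the two constant IV vectors has probability at least $2^{-n}$. Therefore
$$
E\zeta_g^2\ge2^{-n}\min(m_Z,1-m_Z)^4\ge2^{-n}B_{ZZ}^4.
$$
Lemma S2(ii), applied to $-\zeta_g$, shows that $\hat r\ge H_{ZZ}^{1/2}+G^{-1/2}\log G$ with asymptotic probability at least $\Phi(z)$.

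At $t=\tau_{\rm o}$, Theorem 1 gives $|T_{ZA}|=|H_{ZA}|\le(H_{ZZ}B_{AA})^{1/2}$. By Lemma S2(i) and Assumption 4(iii),
$$
|\hat T_{ZA}|/\hat B_{AA}^{1/2}\le H_{ZZ}^{1/2}+O_P(G^{-1/2}).
$$
The term $G^{-1/2}\log G$ absorbs the remainder. ∎

**Proof of Theorem 5(ii).** We construct heterogeneous populations whose data differ from $P^G$ only in the law of the IVs. Write $e=EZ_1$. Let $A_j=Y_j-\tau_{\rm c}D_j$, centered to have mean zero. Because the complier effect is constant, $A_j$ is a function of the potential treatments and outcomes alone. So $(A_1,\ldots,A_n)$ is independent of the IVs.

*Step 1: cluster types.* Partition the line into finitely many cells $J_k$ with $q_k=P(\bar A\in J_k)>0$. Fix $\delta\in(0,1)$ and put
$$
f_k=\delta+(1-\delta)\frac{1_{\{\bar A\in J_k\}}}{q_k},\qquad\mu_k=E(f_k\bar A),\qquad v=\sum_kq_k\mu_k^2.
$$
Then $Ef_k=1$, $\sum_kq_kf_k=1$ and $\sum_kq_k\mu_k=0$. A fine partition and a small $\delta$ make $v$ positive and arbitrarily close to $B_{AA}(\tau_{\rm c})$.

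Fix $u'>u$ and set $\epsilon=-u'\sigma_Z^2\pi_{\rm c}G^{-1/4}/v$. With $x_j=(Z_j-e)/\sigma_Z^2$, define
$$
\ell_k=\prod_{j=1}^n(1+\epsilon\mu_kx_j),\qquad\frac{dP_k}{dP}=f_k+\ell_k-1.
$$
For large $G$, $P_k$ is an exchangeable probability law. The conditional mean of its density given the IVs is $\ell_k$. So under $P_k$ the IVs are i.i.d. Bernoulli$(e+\epsilon\mu_k)$.

*Step 2: each type satisfies the assumptions.* Slack $\Lambda$ says that the compliers' outcome measures dominate $\Lambda-1$ times the corresponding measures of always-takers and never-takers. Reweighting by $f_k$ keeps the IVs independent of the potential values. It multiplies each of these measures by a factor between $\min f_k$ and $\max f_k$. Hence $f_k\,dP$ has slack
$$
1+(\Lambda-1)\frac{\min f_k}{\max f_k}>1.
$$
Relative to this law, $P_k$ has density $1+O(\epsilon)$ uniformly. By Lemma S1(ii)–(iii), for large $G$ it is generated by a cluster satisfying Assumptions 2–3.

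*Step 3: the shift in the estimand.* Independence of the $A_j$ and the IVs under $P$ gives $E_{P_k}\{(Z_1-e)A_1\}=0$. With exchangeability, it also gives $E_{P_k}A_1=\mu_k$. Hence
$$
\operatorname{cov}_{P_k}(Z_1,A_1)=-\epsilon\mu_k^2,\qquad
\operatorname{cov}_{P_k}(Z_1,D_1)=\sigma_Z^2E(f_k1_{\{U_1=\mathrm c\}})+O(\epsilon).
$$
Draw i.i.d. types $S_1,S_2,\ldots$ with probabilities $q_k$, and give cluster $g$ the law $P_{S_g}$. Almost surely, $G^{1/4}(\tau_{\rm o}-\tau_{\rm c})\to u'$.

The densities $dP_k/dP$ are bounded, and their average over the clusters tends uniformly to one almost surely. So Assumptions 1–5 hold for almost every sequence of types. Let $Q_G$ be the unconditional law of the data, and let $E_G$ be the event in (7). Validity and Fatou's lemma give
$$
\liminf Q_G(E_G)\ge\Phi(z).\tag{S4}
$$

*Step 4: the likelihood ratio.* Under $Q_G$, the clusters are i.i.d., with the following density relative to $P$:
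$$
\sum_kq_k\ell_k=1+w,\qquad w=\epsilon^2v\sum_{j<j'}x_jx_{j'}+O(|\epsilon|^3).
$$
Under $P$, we have $Ew=0$, $|w|=O(G^{-1/2})$ and $G\,Ew^2\to\rho^2$, where $\rho=\beta u'^2B_{AA}(\tau_{\rm c})/v$. A second-order expansion of the logarithm shows that $L_G=dQ_G/dP^G$ satisfies $\log L_G\rightsquigarrow\mathcal N(-\rho^2/2,\rho^2)$ under $P^G$.

Take $K=\exp(\rho^2/2-\rho z)$. Then
$$
Q_G(E_G)-K\,P^G(E_G)\le1-E_{P^G}\min(L_G,K)\longrightarrow\Phi(z)-K\,\Phi(z-\rho).
$$
Combining this with (S4) gives $\liminf P^G(E_G)\ge\Phi(z-\rho)$. Letting $u'\downarrow u$ and $v\to B_{AA}(\tau_{\rm c})$ proves (7). Reversing the sign of $\epsilon$ proves the bound for $\inf C$. ∎

**Proof of Theorem 5(iii).** Under $P^G$, the $\zeta_g$ are i.i.d. with mean zero and standard deviation $\sigma_\zeta=\sigma_Z^2\binom n2^{-1/2}$. By (S3),
$$
G^{1/4}\hat r\rightsquigarrow\{\sigma_\zeta(X+z)_+\}^{1/2},\qquad X\sim\mathcal N(0,1).
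$$
The function $t\mapsto\hat B_{AA}(t)^{1/2}$ is 1-Lipschitz, because $\hat B_{DD}\le1$. Also $|\hat T_{ZA}(t)|=|\hat T_{ZD}|\,|t-\hat\tau_{\rm 2sls}|$. With probability tending to one, $\hat C_{\rm ind}$ therefore lies between two intervals centered at $\hat\tau_{\rm 2sls}$, with half-lengths
$$
\frac{\hat r\,\hat B_{AA}(\hat\tau_{\rm 2sls})^{1/2}}{\hat T_{ZD}\pm\hat r}.
$$
Lemma S2(i) gives $\hat\tau_{\rm 2sls}=\tau_{\rm c}+O_P(G^{-1/2})$ and $\hat T_{ZD}=\sigma_Z^2\pi_{\rm c}+o_P(1)$. So $G^{1/4}(\sup\hat C_{\rm ind}-\tau_{\rm c})$ and $G^{1/4}(\tau_{\rm c}-\inf\hat C_{\rm ind})$ both converge in distribution to $\{(X+z)_+/\beta\}^{1/2}$. This limit has no atom at $u>0$, and it exceeds $u$ with probability $\Phi(z-\beta u^2)$. ∎
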